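# Sample Complexity of Optimal Dominant-Strategy Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller with samples of the buyers' values would like a mechanism that is dominant-strategy incentive compatible (DSIC) and earns nearly as much as the best DSIC mechanism. With several buyers and several items, known guarantees give up one of these requirements. They compete with a restricted class, or they return a mechanism that is only approximately truthful. We prove that neither concession is necessary. For independent buyers with arbitrary bounded valuations, an exactly DSIC mechanism with nearly optimal profit can be learned from a number of samples that does not depend on the distribution. The bound is singly exponential with production costs and doubly exponential under arbitrary supply constraints. Both cases follow from one general theorem: an average of approximately truthful rules, taken at well-separated scales, is close to an exactly truthful rule. We also obtain a transformation from approximate to exact DSIC whose loss vanishes uniformly over priors, and a hierarchy of finite mechanism classes whose approximation loss tends to zero.

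## 1 Introduction

In sample-based mechanism design, the seller chooses a mechanism using draws from an unknown distribution over values. Balcan, Sandholm, and Vitercik split the seller's loss into two terms [Balcan et al., 2017]. The *estimation loss* comes from optimizing over a class using only a sample. The *approximation loss* is the gap between that class and the optimal mechanism. They bound the first term for many hierarchies of pricing mechanisms and auctions, and propose structural profit maximization to balance the two. They do not bound the second term.

For one item, both terms can be driven to zero [Cole and Roughgarden, 2014, Morgenstern and Roughgarden, 2015]. For several buyers and items, the strongest results reach the optimal revenue with mechanisms in which buyers can still gain a little by lying [Gonczarowski and Weinberg, 2018, Brustle et al., 2020]. To our knowledge, no finite distribution-free bound for exact DSIC has been published, even for two additive buyers and two items. Our main result supplies one:

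> *If the buyers are independent, then the optimal DSIC mechanism can be learned to any accuracy, by a mechanism that is exactly truthful and feasible at every bid profile.*

A buyer's values for different bundles may be arbitrarily correlated, and we assume no density or regularity. Table 1 gives the bounds.

| Setting | Samples that suffice for loss $\epsilon n$ with probability $1-\delta$ |
|---|---|
| Production costs | $n^{O(d)}\exp\big(\tilde O(d^7/\epsilon^2)\big)\ln(2/\delta)$ |
| Limited supply | $\exp\exp\big(O(n^2d^4/\epsilon^2)\big)\ln(2/\delta)$ |

Table 1: The guarantees of Corollary 4.5. There are $n$ buyers, each with values in $[0,1]$ described by $d$ parameters.

The same construction has three further consequences (Section 5).

- The best $\eta$-DSIC profit converges to the best DSIC profit as $\eta\to0$, uniformly over priors.
- One exactly DSIC mechanism is nearly optimal for all priors near a given prior.
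- There is a hierarchy on which structural profit maximization converges to the true optimum at a distribution-free rate.

The results are information-theoretic and the bounds are large. Exponential dependence on the number of items is unavoidable already for one buyer with correlated values [Dughmi et al., 2014]. We do not prove that the dependence on $\epsilon$ is optimal. Both our mechanisms and the benchmark may randomize.

**Key challenges.** With one buyer, approximate truthfulness is easy to repair: discount the prices and let her choose from the menu. With several buyers, the resulting choices may be jointly infeasible. A tiny change in value can move a buyer's choice a long way, and the other buyers' menus were designed around her old choice.

We therefore accept large errors and arrange for them to cancel. We run the approximate mechanism at $T$ increasingly fine resolutions. At each resolution, a tiny surcharge steers the buyer's choice against the error accumulated so far. The surcharge depends on her own bid, so it creates new incentives to lie. The central step shows that the convex potentials of the earlier rounds have enough curvature to remove these incentives.

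## 2 Related literature

Generalization guarantees for structured multi-item classes appear in [Morgenstern and Roughgarden, 2016, Balcan et al., 2017, Cai and Daskalakis, 2017]. Some of these classes approximate the optimum within a constant factor when items are independent.

The closest work is by Gonczarowski and Weinberg and by Brustle, Cai, and Daskalakis. The former learn approximately truthful, nearly optimal auctions from polynomially many samples of independent item values [Gonczarowski and Weinberg, 2018]. They obtain exact truthfulness for one buyer and for single-parameter buyers. Our grid program in Section 4.1 follows theirs. The latter prove robustness in Prokhorov distance, again with approximate truthfulness when there are several buyers and items [Brustle et al., 2020].

For *Bayesian* incentive compatibility, approximate truthfulness can be made exact [Daskalakis and Weinberg, 2012, Rubinstein and Weinberg, 2015, Cai et al., 2021]. These transformations average over the other buyers' bids, so they do not give dominant strategies. The Bayesian and DSIC optima also differ [Yao, 2017, Yin, 2026]. Banihashem et al. prove query lower bounds for black-box DSIC reductions for welfare [Banihashem et al., 2026]. Wang et al. adjust the prices of learned menus to make them jointly feasible, and evaluate the resulting revenue experimentally [Wang et al., 2024].

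We borrow several ideas:

- replacing bids by surrogates with the right distribution [Hartline et al., 2011], chosen with entropic regularization [Dughmi et al., 2017];
- the link between truthfulness and convexity [Rochet, 1987], and the truthfulness of logit choice [Huang and Kannan, 2012];
- mixing in a little of a strictly truthful rule, and splitting a lottery into many rounds [Abreu and Matsushima, 1992, Nissim et al., 2012];
- Blackwell's method of steering a running error [Blackwell, 1956].

Our contribution is to run Blackwell's method at every bid simultaneously while preserving convexity in the bid.

## 3 Preliminaries and notation

### 3.1 Buyers, supply, and mechanisms

There are $n$ buyers and $m$ items. A buyer has a type $x\in X=[0,1]^d$ and values a bundle $q$ at $\langle x,\phi(q)\rangle$. We cover two cases.

- **General valuations.** There are $d$ nonempty bundles, which may contain several units of an item. Here $\phi(q)$ is the basis vector indexed by $q$, and $\phi(\emptyset)=0$.
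- **Additive valuations.** Bundles are vectors $q\in\{0,1\}^m$, with $d=m$ and $\phi(q)=q/m$.

A lottery over bundles matters to the buyer only through its *mean* $a=\mathbb E\,\phi(q)$. Let $\Lambda$ be the convex set of possible means. Each $a\in\Lambda$ has $a\ge0$ and $\|a\|_1\le1$. We write $|\cdot|$ for the Euclidean norm. Two properties hold in both cases.

**(L1)** Any vector $z\ge0$ is a nonnegative combination of vectors $\phi(q)$ with total weight at most $d\|z\|_1$.

**(L2)** A lottery with mean $a$ can be turned into one with mean $a'\in\Lambda$ by changing the bundle with probability at most $d\|a-a'\|_1$.

For additive valuations, use single items in (L1) and adjust the items one at a time in (L2).

An allocation $Q$ gives each buyer a bundle and costs the seller $c(Q)\ge0$. The empty allocation is feasible and free. We consider two settings, which extend the multi-unit and single-unit settings of [Balcan et al., 2017].

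- **Production costs.** Every allocation is feasible, and changing one buyer's bundle changes the cost by at most 1.
- **Limited supply.** The feasible set is arbitrary, provided it contains every allocation that serves just one buyer. The cost is at most the number of buyers served.

The numerical bounds only fix the unit of money.

An *option* is a pair $r=(a,p)\in\mathbb R^d\times\mathbb R$, with utility $u(x,r)=\langle x,a\rangle-p$. A rule $x\mapsto r(x)$ is *truthful* if $u(x,r(x))\ge u(x,r(x'))$ for all $x,x'$.

A mechanism $M$ maps each profile $v$ to a lottery over feasible allocations and to nonnegative payments. Let $M_i(v)$ be buyer $i$'s resulting option. The mechanism is *$\eta$-DSIC* if
$$u(v_i,M_i(v))\ge u(v_i,M_i(v_i',v_{-i}))-\eta\qquad\text{for all } i,v,v_i'.$$
It is *$\eta$-IR* if $u(v_i,M_i(v))\ge-\eta$ always. DSIC and IR refer to $\eta=0$.

Types are drawn from $\mathcal D=\mathcal D_1\times\dots\times\mathcal D_n$. We write $\mathrm{profit}_{\mathcal D}(M)$ for expected payments minus expected cost. Let $\mathrm{OPT}_\eta(\mathcal D)$ be its supremum over $\eta$-DSIC, IR mechanisms, and let $\mathrm{OPT}=\mathrm{OPT}_0$. A benchmark mechanism need only be defined on a product of sets of full measure. The mechanisms we construct are defined on all of $X^n$.

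### 3.2 Logit choice

Let $Y$ be finite, let $g_y:\mathbb R^d\to\mathbb R$ be smooth for each $y\in Y$, and put $Z=\sum_y e^{g_y}$. Draw $y$ with probability $\pi_y=e^{g_y}/Z$. In derivative formulas, primes denote differentiation along a fixed unit vector. For fixed vectors $f(y)$ of norm at most 1,
$$\max_y g_y\le\ln Z\le\mathbb Eg+\ln|Y|,\tag{1}$$
$$(\ln Z)'=\mathbb Eg',\qquad(\ln Z)''=\operatorname{Var}g'+\mathbb Eg'',\tag{2}$$
$$|(\mathbb Ef)'|\le\max_y|g_y'|,\qquad|(\mathbb Ef)''|\le2\operatorname{Var}g'+\max_y|g_y''|.\tag{3}$$
The upper bound in (1) holds because $\ln Z-\mathbb Eg$ is the entropy of $\pi$. Formulas (2) and (3) follow from
$$\pi_y'=\pi_y(g_y'-\mathbb Eg'),\qquad\pi_y''=\pi_y\big[(g_y'-\mathbb Eg')^2-\operatorname{Var}g'+g_y''-\mathbb Eg''\big].$$

**Definition 3.1.** A *logit kernel at temperature $\tau$* is a family of distributions on $Y$ of the form $P(x,y)\propto w(y)e^{\langle x,b(y)\rangle/\tau}$, where $w(y)>0$ and $|b(y)|\le1$.

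We use one standard result.

**Theorem 3.2** ([Sinkhorn, 1967]; see [Peyré and Cuturi, 2019, Chapter 4]). *Let $F$ be a distribution with full support on a finite set $G$, let $\ell:G\times G\to\mathbb R$, and let $\tau>0$. Among couplings $\pi$ of $F$ with itself, $\mathbb E_\pi\ell+\tau\,\mathrm{KL}(\pi\,\|\,F\otimes F)$ has a unique minimizer. It has the form $\pi(x,y)=\alpha(x)w(y)e^{-\ell(x,y)/\tau}$ with $\alpha,w>0$.*

## 4 Learning guarantees

We begin with an example of the obstacle.

**Example 4.1.** There are two additive buyers and one unit of each of two items. Each buyer values the items equally, at either a low or a high level. At a fixed price, a mechanism gives item 1 to Buyer 1 and item 2 to Buyer 2 if their levels agree, and swaps the items otherwise. This is DSIC.

Now add $\eta$ to every value for item 1. The mechanism is still $\eta$-DSIC. However, each buyer's menu contains both items at the same price. If the buyers choose for themselves, both take item 1, however small $\eta$ is. Discounting the price does not help.

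A repair should therefore control allocations as well as payments. Our general theorem does so for one buyer.

**Theorem 4.2 (Truthful averaging).** *Let $Y$ be finite, $T\ge d$, and $B\ge\max\{35T^2,\ln|Y|\}$. Let $\tau_0=1$, and for $t\in[T]$ let $0<\tau_t\le\tau_{t-1}/B^2$ and $\lambda_t=\tau_{t-1}/B$. For each $t$, let $P_t$ be a logit kernel at temperature $\tau_t$, and let $r_t(y)=(a_t(y),p_t(y))$, $y\in Y$, be options of norm at most 1. Define the expected option and its regret by*
$$\bar r_t(x)=\sum_yP_t(x,y)r_t(y),\qquad\rho_t(x)=\max_yu(x,r_t(y))-u(x,\bar r_t(x)).$$
*There is a truthful rule $r^*=(a^*,p^*)$, continuous in $x$ and in the options, such that for every $x\in X$:*

*(a)* $\displaystyle\Big|r^*(x)-\frac1T\sum_t\bar r_t(x)\Big|\le\frac4{\sqrt T}\sqrt{1+\frac1T\sum_t\frac{\rho_t(x)}{\lambda_t}}$;

*(b) $r^*(x)$ is within $1/T$ of the convex hull of the options;*

*(c)* $p^*(0)\le\max_t\min_yp_t(y)+1/T$.

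*Proof.* Set $e_0=0$. In round $t$, give option $y$ the score
$$S_t(x,y)=u(x,r_t(y))-\lambda_t\langle e_{t-1}(x),r_t(y)\rangle.$$
Let $s_t(x)$ be the expectation of $r_t(y)$ when $y$ is drawn with probability proportional to $e^{S_t(x,y)/\tau_t}$. Define
$$\Phi_t(x)=\tau_t\ln\sum_ye^{S_t(x,y)/\tau_t},\qquad e_t=e_{t-1}+s_t-\bar r_t.$$
These functions are smooth, and $|e_t|\le2T$.

*The errors cancel.* By (1), the expected score of this draw is within $\tau_t\ln|Y|\le\lambda_t$ of the maximum score. It is therefore at least the expected score under $P_t$, minus $\lambda_t$. Rearranging gives
$$\lambda_t\langle e_{t-1},s_t-\bar r_t\rangle\le u(x,s_t)-u(x,\bar r_t)+\lambda_t\le\rho_t+\lambda_t.$$
Since $|s_t-\bar r_t|\le2$, we have $|e_t|^2\le|e_{t-1}|^2+6+2\rho_t/\lambda_t$. Hence
$$|e_T(x)|^2\le6T+2\sum_t\rho_t(x)/\lambda_t.\tag{4}$$

*Each round is close to a truthful rule.* Lemma 4.3 below gives a function $\Gamma_{t-1}$ with $\Gamma_{t-1}(0)=0$ and $|\nabla\Gamma_{t-1}|\le1$ such that
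$$U_t=\Phi_t+\frac8B\,\Gamma_{t-1}$$
is convex and $\nabla U_t$ is within $12/B$ of the allocation part of $s_t$. Let
$$r_t^*(x)=\big(\nabla U_t(x),\ \langle x,\nabla U_t(x)\rangle-U_t(x)\big).$$
This rule is truthful, because
$$u(x,r_t^*(x'))=U_t(x')+\langle\nabla U_t(x'),x-x'\rangle\le U_t(x)=u(x,r_t^*(x)).$$

By (1), $|\Phi_t-u(x,s_t)|\le\lambda_t+2T\lambda_t\le(1+2T)/B$. On $X$ we also have $|x|\le\sqrt d$ and $|\Gamma_{t-1}(x)|\le\sqrt d$. Adding the allocation and payment errors,
$$|r_t^*-s_t|\le\frac{12+12\sqrt d+(1+2T)+8\sqrt d}{B}\le\frac{35T}B\le\frac1T.$$

Let $r^*=\frac1T\sum_tr_t^*$. This rule is truthful and satisfies (b). Its distance from $\frac1T\sum_t\bar r_t$ is at most $(1+|e_T|)/T$. Inequality (4) then gives (a), since $1+\sqrt6\le4$. For (c), inequality (1) gives $U_t(0)=\Phi_t(0)\ge-\min_yp_t(y)-2T/B$, and $2T/B\le1/T$. Every step of the construction is smooth in $x$ and in the options. ∎

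**Lemma 4.3.** *There are smooth convex functions $\Gamma_0,\dots,\Gamma_T$ with $\Gamma_t(0)=0$ and $|\nabla\Gamma_t|\le1$ such that, along every unit direction,*
$$|e_t'|\le\frac4{\tau_t},\qquad|e_t''|\le\frac8{\tau_t}\,\Gamma_t''.\tag{5}$$
*Moreover, $U_t=\Phi_t+\frac8B\Gamma_{t-1}$ is convex, and $\nabla U_t$ is within $12/B$ of the allocation part of $s_t$.*

*Proof.* Take $\Gamma_0=0$, and suppose (5) holds for $t-1$.

First consider the kernel $P_t$, with parameters $w_t$ and $b_t$. Put
$$\Psi_t(x)=\tau_t\ln\sum_yw_t(y)e^{\langle x,b_t(y)\rangle/\tau_t}.$$
The exponents are affine. By (2) and (3), $\Psi_t$ is convex, $|\nabla\Psi_t|\le1$, and
$$|\bar r_t'|\le1/\tau_t,\qquad|\bar r_t''|\le2\Psi_t''/\tau_t.$$

Next consider the exponents $g_y=S_t(\cdot,y)/\tau_t$. The surcharge term in $S_t$ has first derivative at most $\lambda_t\cdot4/\tau_{t-1}=4/B$ in absolute value. Its second derivative is at most $\frac8B\Gamma_{t-1}''$ in absolute value. Thus
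$$\tau_t|g_y'|\le2,\qquad\tau_t|g_y''|\le\tfrac8B\Gamma_{t-1}''.$$
By (2),
$$U_t''=\tau_t\operatorname{Var}g'+\tau_t\mathbb Eg''+\tfrac8B\Gamma_{t-1}''\ge\tau_t\operatorname{Var}g'\ge0.$$
So $U_t$ is convex. Also by (2), $\nabla U_t$ is within $4/B+8/B$ of the allocation part of $s_t$. In particular, $|\nabla U_t|\le2$. By (3),
$$|s_t'|\le2/\tau_t,\qquad|s_t''|\le\big(2U_t''+\tfrac8B\Gamma_{t-1}''\big)/\tau_t.$$

Add the bounds for $e_{t-1}$, $s_t$, and $\bar r_t$, using $\tau_t\le\tau_{t-1}/B^2$. This gives $|e_t'|\le4/\tau_t$ and
$$|e_t''|\le\frac2{\tau_t}\big(\Gamma_{t-1}+U_t+\Psi_t\big)''.$$
Let $\Gamma_t$ be $\frac14(\Gamma_{t-1}+U_t+\Psi_t)$ minus its value at $0$. It is convex, its gradient has norm at most $(1+2+1)/4=1$, and it satisfies (5). ∎

We now return to $n$ buyers. Fix $\epsilon\in(0,1)$ and take the parameters in Table 2.

| Setting | $T$ | $B$ | $\tau_t$ |
|---|---|---|---|
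| Production costs | $\lceil(100d^3/\epsilon)^2\rceil$ | $(T\lceil\ln 3n\rceil)^3$ | $\tau_{t-1}/B^2$ |
| Limited supply | $\lceil(100nd^2/\epsilon)^2\rceil$ | $4^T$ | $\tau_{t-1}^2/B^4$ |

Table 2: Parameters of the construction, with $\tau_0=1$.

In both settings, let
$$\omega=\frac{\tau_T^2}{nB},\qquad G=\{0,\omega,2\omega,\dots,1\}^d.$$
The hypotheses of Theorem 4.2 hold with $Y=G$. Only $\ln|G|\le B$ needs checking. With production costs, put $z=B^{1/3}\ge T\ge d^2$. Then $\ln|G|\le16dz\ln z\le z^3$. With limited supply, $\ln|G|\le8d\,2^T\ln B\le4^T$.

Call a product distribution $F$ on $G^n$ a *model* of $\mathcal D$ if two conditions hold for each $i$:

- $F_i(y)\ge\omega/|G|$ for all $y\in G$;
- $x\sim\mathcal D_i$ and $y\sim F_i$ can be coupled so that $\|x-y\|_\infty\le2\omega$ with probability at least $1-2\omega$.

**Theorem 4.4.** *From a model $F$ alone, one can construct a DSIC, IR mechanism $A_F$ on $X^n$ such that, whenever $F$ is a model of both $\mathcal D$ and $\mathcal D'$,*
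$$\mathrm{profit}_{\mathcal D}(A_F)\ge\mathrm{OPT}_\omega(\mathcal D')-\epsilon n.$$

We prove this in Sections 4.1–4.3. It implies our main result.

**Corollary 4.5.** *Given $N=O\big((|G|+\ln(n/\delta))/\omega^2\big)$ samples from any $\mathcal D=\mathcal D_1\times\dots\times\mathcal D_n$, one can output a DSIC, IR mechanism whose profit is at least $\mathrm{OPT}(\mathcal D)-\epsilon n$ with probability at least $1-\delta$. This $N$ obeys the bounds in Table 1.*

*Proof.* Round each sampled type down to $G$. For each buyer, the expected total variation distance between the empirical and true rounded distributions is at most $\frac12\sqrt{|G|/N}$. By McDiarmid's inequality and a union bound, all $n$ distances are at most $\omega$ with probability $1-\delta$. Mix each empirical distribution with the uniform distribution on $G$, giving the latter weight $\omega$. On this event the result is a model of $\mathcal D$, and we apply Theorem 4.4 with $\mathcal D'=\mathcal D$.

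With production costs, $1/\omega=nB^{4T+1}\le n^2T^{O(T)}$, using $z^k\le k!\,e^z$ at $z=\lceil\ln3n\rceil$. Also $|G|\le(2/\omega)^d$. With limited supply, $1/\omega\le|G|\le\exp(4^T)$. ∎

### 4.1 The construction

**The grid mechanism.** Let $M$ maximize $\mathrm{profit}_F$ among mechanisms on $G^n$ that are $5\omega$-DSIC and $5\omega$-IR and have payments in $[0,1]$. This is a finite linear program.

**Lemma 4.6.** $\mathrm{profit}_F(M)\ge\mathrm{OPT}_\omega(\mathcal D')-n\tau_T$.

*Proof.* Take the coupling of $x\sim\mathcal D_i'$ with $y\sim F_i$. Whenever $\|x-y\|_\infty>2\omega$, replace $y$ by the rounding of $x$. The new law $F_i'$ of $y$ is within $2\omega$ of $F_i$ in total variation.

Let $M^\circ$ be any $\omega$-DSIC, IR mechanism for $\mathcal D'$. On a profile $y$ in the support of $F'$, draw each $v_i$ independently from its conditional law given $y_i$, and run $M^\circ(v)$. Types $v_i$ and $y_i$ value any lottery within $2\omega$ of each other. So this mechanism is $5\omega$-DSIC and $2\omega$-IR on the support.

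Extend it to $G^n$ as follows. If exactly one buyer is outside her support, she takes her favorite among her existing options and the null option $(0,0)$. All others get the null option. If several buyers are outside their supports, everyone gets the null option. The extension is feasible and preserves both constraints.

Its profit under $F'$ is $\mathrm{profit}_{\mathcal D'}(M^\circ)$. Profit lies in $[-n,n]$, so passing to $F$ loses at most $4n^2\omega\le n\tau_T$. ∎

**Surrogate bids.** In each setting we will choose a loss of the form
$$\ell_i(x,y)=f_i(x)-\langle x,b_i(y)\rangle+h_i(y),\qquad|b_i(y)|\le1.\tag{6}$$
Apply Theorem 3.2 to $F_i$, $\ell_i$, and $\tau_t$. For every $x$, including those off the grid, set
$$P_{i,t}(x,y)\propto w(y)e^{-\ell_i(x,y)/\tau_t}.$$
This is a logit kernel at temperature $\tau_t$, and it maps $F_i$ to $F_i$. Write $y\sim P_t(v)$ for independent draws $y_i\sim P_{i,t}(v_i,\cdot)$.

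Let $\bar M(v)$ draw $t$ uniformly from $[T]$, draw $y\sim P_t(v)$, and run $M(y)$. This mechanism is always feasible. Write $\bar M_i=(\bar a_i,\bar p_i)$.

**Lemma 4.7.** *Suppose $H:X^n\to\mathbb R$ takes values in an interval of length $R$ and is $(2R/\tau_T)$-Lipschitz in each buyer's type. Then $|\mathbb E_{\mathcal D}H-\mathbb E_FH|\le R\tau_T$.*

*Proof.* Change one buyer at a time, using the couplings. The total change is at most
$$n\Big(\frac{2R}{\tau_T}\cdot2\sqrt d\,\omega+2\omega R\Big)\le\frac{6\sqrt d\,R\tau_T}{B}\le R\tau_T.\qquad∎$$

The kernels preserve $F$, so $\mathrm{profit}_F(\bar M)=\mathrm{profit}_F(M)$. By (3), the profit of $\bar M$ at $v$ satisfies the hypothesis of Lemma 4.7 with $R=2n$. Together with Lemma 4.6, this gives
$$\mathrm{profit}_{\mathcal D}(\bar M)\ge\mathrm{OPT}_\omega(\mathcal D')-3n\tau_T.\tag{7}$$

**Exact truthfulness.** Fix $i$ and $v_{-i}$. Apply Theorem 4.2 with the kernels $P_{i,t}$ and the options
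$$r_t(y_i)=\tfrac12\,\mathbb E_{y_{-i}\sim P_t(v_{-i})}M_i(y_i,y_{-i}).$$
These options do not depend on $v_i$. Double the resulting rule and call it $(a_i^*(v),p_i^*(v))$. It is truthful in $v_i$.

Let $\Delta_i(v)$ be its distance from $\bar M_i(v)$, and write $\rho_{i,t}(v)$ for the regrets in Theorem 4.2. Part (a) of that theorem gives
$$\Delta_i(v)\le\frac8{\sqrt T}\sqrt{1+\frac1T\sum_t\frac{\rho_{i,t}(v)}{\lambda_t}}.\tag{8}$$
To bound the regrets, define
$$\mathrm{reg}_i(x,y)=\max_{y'\in G}u(x,M_i(y',y_{-i}))-u(x,M_i(y))\in[0,2].$$
A maximum of expectations is at most the expected maximum, so
$$\rho_{i,t}(v)\le\tfrac12\,\mathbb E_{y\sim P_t(v)}\mathrm{reg}_i(v_i,y).\tag{9}$$

Put $\Delta=12/\sqrt T$. Let $\gamma=2d^2\Delta$ with production costs, and $\gamma=2nd^2\Delta$ with limited supply. In both cases $2\Delta\le\gamma<1$. The mechanism $A_F$ gives buyer $i$ the option
$$a_i(v)=(1-\gamma)\big(a_i^*(v)+\Delta\mathbf 1\big),\qquad p_i(v)=(1-\gamma)\big(p_i^*(v)-p_i^*(0,v_{-i})\big).\tag{10}$$

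Positive scaling and adding a fixed option preserve truthfulness, so (10) is DSIC. Type $0$ pays nothing and prefers her own option, so all payments are nonnegative. Once we show $a_i(v)\in\Lambda$, IR follows, because any buyer can report $0$ and pay nothing.

By $5\omega$-IR, $M$ charges type $0$ at most $5\omega$. Theorem 4.2(c) therefore gives $p_i^*(0,v_{-i})\le5\omega+2/T\le\Delta$. Hence
$$p_i(v)\ge\bar p_i(v)-\gamma-\Delta_i(v)-\Delta.\tag{11}$$
It remains to choose the loss (6), bound $\Delta_i$, and realize (10) by a feasible lottery of low cost.

### 4.2 Production costs

Here it suffices to control regret on average. Take
$$\ell_i(x,y_i)=\mathbb E_{y_{-i}\sim F_{-i}}\mathrm{reg}_i(x,y).$$
This has the form (6), where $b_i(y_i)$ is buyer $i$'s expected allocation in $M$.

The identity coupling has expected loss at most $5\omega$ and divergence at most $\ln|G|$. So the optimal coupling in Theorem 3.2 has expected loss at most $5\omega+\tau_t\ln|G|\le5\omega+\lambda_t$.

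If $v\sim F$ and $y\sim P_t(v)$, then $(v_i,y_i)$ follows that coupling and $y_{-i}\sim F_{-i}$ independently. Thus the function $H(v)=\mathbb E_{y\sim P_t(v)}\mathrm{reg}_i(v_i,y)$ has $\mathbb E_FH\le5\omega+\lambda_t$. It takes values in $[0,2]$, and by (3) it is $(1/\tau_t+2)$-Lipschitz in each type. Lemma 4.7 and (9) give
$$\mathbb E_{\mathcal D}\rho_{i,t}\le\tfrac12(5\omega+\lambda_t+2\tau_T)\le\lambda_t.$$
By (8) and Jensen's inequality, $\mathbb E_{\mathcal D}\Delta_i\le\Delta$.

By Theorem 4.2(b), at every profile $a_i^*(v)$ is within $2/T\le\Delta$ of some $a^\circ\in\Lambda$. So $a_i(v)=(1-\gamma)a^\circ+z$ with $z\in[0,2\Delta]^d$. Since $d\|z\|_1\le\gamma$, property (L1) shows that $a_i(v)\in\Lambda$.

The mechanism draws an allocation from $\bar M(v)$. It then uses (L2) to move each buyer's mean from $\bar a_i$ to $a_i$. Every allocation is feasible in this setting. We have
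$$\|a_i-\bar a_i\|_1\le\gamma+\sqrt d\,\Delta_i+d\Delta,$$
so the expected extra cost is at most $nd(\gamma+2d\Delta)\le2nd\gamma$. By (7) and (11), the total loss is at most
$$n(3\tau_T+2\gamma+2d\gamma)\le\frac{97nd^3}{\sqrt T}\le\epsilon n.$$
This proves Theorem 4.4 with production costs. ∎

### 4.3 Limited supply

Here we need small regret at every profile. Take
$$\ell_i(x,y)=\frac{|x-y|^2}{2\sqrt d},$$
which has the form (6) with $b_i(y)=y/\sqrt d$.

This loss is symmetric, so the unique optimal coupling is symmetric, and we may normalize so that $\alpha=w$. Then $w(y)^2=\pi(y,y)\le1$. Summing a row of $\pi$ gives $F_i(y)\le w(y)|G|$. Hence
$$\omega/|G|^2\le w(y)\le1.$$

For any $x\in X$, let $x^\circ\in G$ be its rounding. Apply (1) to the exponents $\ln w(y)-\ell_i(x,y)/\tau_t$, comparing with $y=x^\circ$. For $y\sim P_{i,t}(x,\cdot)$, this gives
$$\mathbb E\,\ell_i(x,y)\le\ell_i(x,x^\circ)+\tau_t\big(3\ln|G|+\ln(1/\omega)\big)\le\ell_i(x,x^\circ)+4B\tau_t.$$
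Therefore
$$\mathbb E|x-y|^2\le d\omega^2+8\sqrt d\,B\tau_t\le B^2\tau_t/4=\lambda_t^2/4.$$

Since $M$ is $5\omega$-DSIC, $\mathrm{reg}_i(v_i,y)\le5\omega+2|v_i-y_i|$. Inequality (9) now gives $\rho_{i,t}(v)\le\frac12(5\omega+\lambda_t)\le\lambda_t$. By (8), $\Delta_i(v)\le\Delta$ at every profile.

It follows that $a_i(v)=(1-\gamma)\bar a_i(v)+z_i$ with $z_i\in[0,2\Delta]^d$. With probability $1-\gamma$, the mechanism allocates according to $\bar M(v)$. By (L1), it can supply each $z_i$ by serving buyer $i$ alone. This takes total probability at most $\sum_id\|z_i\|_1\le\gamma$. With the remaining probability it allocates nothing.

Every allocation used is feasible, and the extra cost is at most $\gamma$. By (7) and (11), the total loss is at most
$$n(3\tau_T+2\gamma)+\gamma\le\frac{73n^2d^2}{\sqrt T}\le\epsilon n.$$
This completes the proof of Theorem 4.4. ∎

## 5 Structural profit maximization

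We first record two consequences that do not involve samples.

**Corollary 5.1.** *Let $\omega$ be the quantity defined in Section 4 for accuracy $\epsilon$.*

1. *Every product distribution satisfies $\mathrm{OPT}(\mathcal D)\ge\mathrm{OPT}_\omega(\mathcal D)-\epsilon n$.*
2. *Given $\mathcal D'$, there is a single DSIC, IR mechanism that earns at least $\mathrm{OPT}(\mathcal D)-\epsilon n$ on every nearby $\mathcal D$. Here nearby means that each $\mathcal D_i$ can be coupled with $\mathcal D_i'$ within $\ell_\infty$ distance $\omega$, except with probability $\omega$. For such $\mathcal D$, we also have $|\mathrm{OPT}(\mathcal D)-\mathrm{OPT}(\mathcal D')|\le\epsilon n$.*

*Proof.* Round $\mathcal D'$ to the grid and mix in the uniform distribution with weight $\omega$. The result is a model of $\mathcal D'$ and of every nearby $\mathcal D$. Apply Theorem 4.4 with either distribution in either role. ∎

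We can now control both terms in the loss decomposition of [Balcan et al., 2017].

**Theorem 5.2.** *There are finite classes $\mathcal A_1\subseteq\mathcal A_2\subseteq\cdots$ of DSIC, IR mechanisms such that $\mathcal A_k$ has approximation loss at most $n/k$ on every product distribution. Let*
$$\epsilon_k=n\sqrt{\frac2N\ln\frac{2^{k+1}|\mathcal A_k|}{\delta}}.$$
*Choose $k$ and $A\in\mathcal A_k$ to maximize average profit on $N$ samples minus $\epsilon_k$. With probability at least $1-\delta$, the true loss is at most $\min_k(n/k+2\epsilon_k)$. This tends to zero as $N\to\infty$, uniformly over product distributions.*

*Proof.* For each $j\le k$, run the learner of Corollary 4.5 with accuracy $1/(j+1)$ and failure probability $1/2$. It sees only rounded samples, so it has finitely many possible outputs. Let $\mathcal A_k$ consist of all these outputs. For each $\mathcal D$, at least one of them loses at most $n/k$.

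Profit lies in $[-n,n]$. By Hoeffding's inequality and a union bound, with probability $1-\delta$, every $A\in\mathcal A_k$ has average profit within $\epsilon_k$ of its expectation, simultaneously for all $k$. On this event, the selected mechanism's expected profit is at least its penalized average. For every $k$, that penalized average is at least the best expected profit in $\mathcal A_k$ minus $2\epsilon_k$. ∎

Independence across buyers cannot be dropped, by a folklore argument. Sell one item. Let Buyer 2's value be uniform on $L$ points in $[0,1/100]$. Let Buyer 1's value be $f(v_2)$, where $f$ is a uniformly random function into $\{1/2,1\}$. A seller who knows $f$ earns at least $3/4$ on average over $f$. When $v_2$ is absent from the sample, a learned DSIC, IR mechanism earns at most $1/2$ from Buyer 1 in expectation. The expected loss is thus at least $1/4-1/100-N/L$, and $L$ is arbitrary.

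## 6 Conclusion

For independent buyers, exact dominant-strategy truthfulness is compatible with learning the optimal profit. The proof needs no description of optimal mechanisms. It uses only the cancellation of allocation errors across scales, together with the curvature that each scale supplies to the next.

The main question left by the argument is whether limited supply also admits a singly exponential bound. The second exponential enters at one point. The kernel of Section 4.3 has worst-case regret on the order of $\sqrt{\tau_t}$, which forces us to square the temperature in each round. It would also be useful to know which structured families of priors allow the construction to be carried out efficiently.
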